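\documentclass[11pt,twoside,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}

\newcommand{\D}{\nabla}
\newcommand{\dd}{\partial}
\newcommand{\R}{\mathbb R}
\newcommand{\Hn}{\mathcal H^{n-1}}
\newcommand{\E}{\mathcal E}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\e}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Prop}[Thm]{Proposition}

\title{A short proof of Ahlfors-regularity for a multiphase optimal design problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We give a short proof of a theorem of Esposito, Lamberti and Pisante: if a
partition of a domain $\Omega\subset\R^n$ into chambers of given volumes
minimizes the sum of the interface area and of a Dirichlet energy whose
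coefficient depends on the chamber, then the union of the interfaces is
$(n-1)$-Ahlfors-regular inside $\Omega$. Both density bounds come from one
competitor, in which a ball is given to a single chamber and the potential is
made harmonic there. The proof uses no blow-up of minimizers, no
Euler--Lagrange equation and no higher integrability of the gradient.
\end{abstract}

\section{Introduction}

Density estimates are the first step in the regularity theory of optimal
partitions. When only the area of the interfaces is minimized, as for soap
bubble clusters and immiscible fluids, they follow from cutting the chambers
along a sphere and applying the isoperimetric inequality (see
\cite{Alm,Leo,Ma}). In models of composite conductors, or of dielectric drops in
an electric field, the energy also contains a bulk term. In a small ball this
term may a priori be as large as the area, so it is not a lower order
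perturbation.

The case of two phases was first studied by L.~Ambrosio and G.~Buttazzo
\cite{ABu} and by F.~H.~Lin \cite{Lin}. The volume constraint was treated in
\cite{EF}, the size of the singular set in \cite{DF,FJ}, and uniform
rectifiability in \cite{LL}. For any number of phases, Ahlfors-regularity was
recently proved by L.~Esposito, L.~Lamberti and G.~Pisante \cite{ELP}. The
purpose of this paper is to give a simpler proof of their result.

We first fix the notation. Let $\Omega\subset\R^n$ be bounded, open and
connected, and let $N\ge2$. A \emph{partition} is a family
$\E=\{\E(k)\}_{k=1}^N$ of disjoint Borel sets of finite perimeter in $\Omega$,
called chambers, whose union is $\Omega$. Given $\alpha_1,\dots,\alpha_N>0$, not
necessarily distinct, we set
\[
\F(\E,v)=\sum_{k=1}^N\alpha_k\int_{\E(k)}|\D v|^2\,dx
+\frac12\sum_{k=1}^NP(\E(k);\Omega).
\]
For $u_0\in H^1(\Omega)$ and volumes $d_1,\dots,d_N>0$ with sum $|\Omega|$, the
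problem is
\begin{equation}\label{Pc}
\min\big\{\F(\E,v):\ \E\text{ a partition},\ |\E(k)|=d_k\text{ for all }k,\
v\in u_0+H^1_0(\Omega)\big\}.\tag{$P_c$}
\end{equation}
As in \cite{ELP}, the boundary $\dd E$ of a set of finite perimeter is
understood to be the closure of its reduced boundary $\dd^*E$ (see
\cite[Proposition 12.19]{Ma}). Thus nothing below is affected by changing the
chambers on Lebesgue null sets. We write
\[
\Gamma=\Omega\cap\bigcup_{k=1}^N\dd\E(k),\qquad
\Gamma^*=\Omega\cap\bigcup_{k=1}^N\dd^*\E(k).
\]

\begin{Thm}[Esposito--Lamberti--Pisante]\label{Main}
Suppose that $(\E,u)$ solves \eqref{Pc} and that $U\Subset\Omega$ is open. There
is $C_A>0$ such that
\begin{equation}\label{ahl}
C_A^{-1}r^{n-1}\le\sum_{k=1}^NP(\E(k);B_r(x_0))\le C_Ar^{n-1}
\end{equation}
whenever $x_0\in\Gamma$ and $B_r(x_0)\subset U$. Furthermore
$\Hn(\Gamma\setminus\Gamma^*)=0$, and $\Gamma$ is $(n-1)$-Ahlfors-regular: for
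the same balls,
\begin{equation}\label{ahlH}
C_A^{-1}r^{n-1}\le\Hn(\Gamma\cap B_r(x_0))\le C_Ar^{n-1}.
\end{equation}
\end{Thm}

Since $\Omega$ is bounded and nothing is assumed about $\dd\Omega$,
Ahlfors-regularity is meant in the interior sense \eqref{ahlH}, which is the
sense in which it is established in \cite{ELP}.

The proof in \cite{ELP} has three parts. A global penalization theorem is
obtained by contradiction, moving volume along chains of neighboring chambers
with the maps of \cite{EF}. The upper bound for the energy is obtained by
blow-up. The lower bound follows \cite{FJ} and rests on the higher integrability
of $\D u$, that is, on Gehring's lemma.

Our strategy is as follows. We remove the constraint only in small balls, which
is all that is needed (Theorem \ref{Pen}). We then test minimality once, to get
the comparison inequality of Lemma \ref{Comp}. For a chamber with the least
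coefficient, this inequality gives the upper bound (Theorem \ref{Upper}). For
any other chamber $\E(i)$ it contains an error term, the Dirichlet energy
outside $\E(i)$. This is the term that \cite{ELP,FJ} estimate by higher
integrability. The main point of this paper is that no such estimate is
necessary. The term comes with the factor $1-\min_k\alpha_k/\alpha_i<1$, so it
can be included in the quantity that decays (Proposition \ref{Decay}). The lower
bound follows at once (Theorem \ref{Lower}).

Several ingredients are borrowed. Theorem \ref{Pen} is a version of Almgren's
volume-fixing lemma (\cite{Alm}, \cite[Sections 29.5--29.6]{Ma}); we find the
vector fields by the duality argument familiar from the Lagrange multiplier
rule. For two phases, filling a ball with the cheaper phase and comparing with a
harmonic function goes back to \cite{Lin}, and our Theorem \ref{Upper} is a
variant of the direct argument in \cite[Lemmas 2.1 and 2.2]{DF}. Deducing a
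lower bound by iterating a decay estimate is also classical (see
\cite[Proposition 4.4]{FJ}). Gaining from a factor smaller than one is in the
spirit of Meyers' perturbation argument \cite{Me} and of Widman's hole filling
\cite{Wi}, although we use neither result.

We rely on the following textbook facts. Here $E\subset\Omega$ has finite
perimeter in $\Omega$, $B_r=B_r(x)\Subset\Omega$, and $\omega_n=|B_1|$.
\begin{itemize}
\item[(a)] $P(E;\cdot)$ is the restriction of $\Hn$ to $\dd^*E$, and $E$ has
density $1/2$ at each point of $\dd^*E$. A diffeomorphism $\Phi$ maps $\dd^*E$
onto $\dd^*\Phi(E)$, up to $\Hn$-null sets
\cite[Chapter 15 and Proposition 17.1]{Ma}.
\item[(b)] For a.e.\ $r$ we have $P(E;\dd B_r)=0$ and
\cite[Lemma 15.12]{Ma}
\[
P(E\cap B_r;\dd B_r)=P(E\setminus B_r;\dd B_r)=\Hn(E\cap\dd B_r).
\]
\item[(c)] For $n\ge2$, the isoperimetric inequalities
\cite[Theorem 14.1]{Ma}, \cite[Section 3.4]{AFP}: if $E\Subset\Omega$ then
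$2|E|^{\frac{n-1}n}\le P(E;\Omega)$, and in general
\[
\min\{|E\cap B_r|,|B_r\setminus E|\}^{\frac{n-1}n}\le C(n)P(E;B_r).
\]
\item[(d)] If $\mu$ is a Radon measure in $\Omega$ and
$\limsup_{r\to0}r^{1-n}\mu(B_r(x))\ge t>0$ at every point $x$ of a Borel set
$A$, then $t\,\Hn(A)\le C(n)\mu(A)$ \cite[Theorem 2.56]{AFP}.
\end{itemize}
If $n=1$, then $\Gamma=\Gamma^*$ is a finite set and Theorem \ref{Main} is
trivial. From now on $n\ge2$.

\section{From the volume constraint to a local penalization}

A modification made in a small ball changes the volumes of the chambers. We
restore them by a smooth deformation supported away from the ball.

\begin{Thm}\label{Pen}
Suppose that $(\E,u)$ solves \eqref{Pc} and that $U\Subset\Omega$ is open. There
are $\Lambda>0$ and $0<r_0<\min\{1,\operatorname{dist}(U,\dd\Omega)\}$ such that
\begin{equation}\label{pen}
\F(\E,u)\le\F(\G,v)+\Lambda\max_k\big||\G(k)|-|\E(k)|\big|
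\end{equation}
whenever $\G$ is a partition, $v\in H^1(\Omega)$, and $(\G,v)$ agrees with
$(\E,u)$ outside a ball $B_{r_0}(x_0)$ with $x_0\in U$.
\end{Thm}

\begin{proof}
It suffices to find, for each $z\in\overline U$, a ball $B$ centered at $z$ and
a constant $\Lambda$ such that \eqref{pen} holds when $(\G,v)$ agrees with
$(\E,u)$ outside $B$. Indeed, finitely many of these balls cover $\overline U$,
and if $r_0$ is small then every $B_{r_0}(x_0)$ with $x_0\in U$ lies in one of
them.

\textbf{Step 1.} \emph{The vector fields.} The linear map
\[
C_c^\infty(\Omega\setminus\{z\};\R^n)\ni X\longmapsto
\Big(\int_{\E(k)}\operatorname{div}X\,dx\Big)_{k=1}^{N-1}\in\R^{N-1}
\]
is onto. Indeed, if $c$ is orthogonal to its range, then
$\sum_{k<N}c_k\mathbf 1_{\E(k)}$ has zero distributional gradient in the
connected open set $\Omega\setminus\{z\}$, so it is a.e.\ constant. It vanishes
on $\E(N)$, and all chambers have positive measure, so $c=0$. Hence there are
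smooth fields $X_1,\dots,X_{N-1}$, supported in a compact set
$K\subset\Omega\setminus\{z\}$, with
$\int_{\E(k)}\operatorname{div}X_j\,dx=\delta_{jk}$ for $j,k<N$.

\textbf{Step 2.} \emph{The deformation.} For $t\in\R^{N-1}$ let
$\Phi_t=\mathrm{id}+\sum_jt_jX_j$. If $t_0>0$ is small and $|t|\le t_0$, then
$\Phi_t$ is a diffeomorphism of $\R^n$ equal to the identity outside $K$, so it
maps $\Omega$ onto itself. Both $\Phi_t$ and its inverse are
$(1+C|t|)$-Lipschitz. By (a) and a change of variables, there is $L>0$ such that
every pair $(\G,v)$ satisfies
\begin{equation}\label{deform}
\F\big(\Phi_t(\G),v\circ\Phi_t^{-1}\big)\le(1+L|t|)\,\F(\G,v)
\qquad\text{for }|t|\le t_0.
\end{equation}
The polynomial map $V:\R^{N-1}\to\R^{N-1}$ given by
\[
V_k(t)=\int_{\E(k)\cap K}(\det\D\Phi_t-1)\,dx
\]
has $V(0)=0$ and, by Step 1, $\D V(0)=I$. By the inverse function theorem there
is $\delta>0$ such that each $y$ with $|y|\le\delta$ equals $V(t)$ for some $t$
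with $|t|\le2|y|\le t_0$.

\textbf{Step 3.} \emph{Restoring the volumes.} Take a ball
$B\Subset\Omega\setminus K$ centered at $z$ with $N|B|\le\delta$, and let
$(\G,v)$ agree with $(\E,u)$ outside $B$. Put $y_k=|\E(k)|-|\G(k)|$ for $k<N$.
Then $|y|\le\delta$, and we choose $t$ as in Step 2. Since $\G$ and $\E$ agree
on $K$,
\[
|\Phi_t(\G(k))|=|\G(k)|+V_k(t)=d_k\qquad\text{for }k<N,
\]
and therefore also $|\Phi_t(\G(N))|=d_N$. Moreover $v\circ\Phi_t^{-1}=u$ outside
$K\cup\overline B$. So the deformed pair is admissible in \eqref{Pc}, and
\eqref{deform} gives
\[
\F(\G,v)\ge\frac{\F(\E,u)}{1+L|t|}\ge\F(\E,u)-2L|y|\,\F(\E,u).
\]
This implies \eqref{pen} with $\Lambda=2LN\F(\E,u)$.
\end{proof}

Nothing else about minimizers will be used, so we give this property a name.

\begin{Def}[$(\Lambda,r_0)$-minimizers]
Let $U\Subset\Omega$ be open, $\Lambda>0$ and
$0<r_0<\min\{1,\operatorname{dist}(U,\dd\Omega)\}$. A partition $\E$ and a
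function $u\in H^1(\Omega)$ form a $(\Lambda,r_0)$-minimizer in $U$ if
\eqref{pen} holds for all pairs $(\G,v)$ as in Theorem \ref{Pen}.
\end{Def}

\section{Decay and density estimates}

In this section $(\E,u)$ is a $(\Lambda,r_0)$-minimizer in $U$, labeled so that
$\alpha_1=\min_k\alpha_k$. Until Section \ref{Concl}, constants depend only on
$n$, $N$, the $\alpha_k$, $\Lambda$, $r_0$ and $\norm{\D u}_{L^2(\Omega)}$. For
$x_0\in U$ and $0<r\le r_0$ we write $B_r=B_r(x_0)$ and
\[
\mu=\frac12\sum_{k=1}^NP(\E(k);\cdot),\qquad
m_i(r)=|B_r\setminus\E(i)|,\qquad
e_i(r)=\int_{B_r\setminus\E(i)}|\D u|^2\,dx.
\]
The function $m_i$ is absolutely continuous, with
$m_i'(r)=\Hn(\dd B_r\setminus\E(i))$ for a.e.\ $r$. We denote by $h_r$ the
harmonic function in $B_r$ with $h_r-u\in H^1_0(B_r)$. Recall that $|\D h_r|^2$
is subharmonic and that
\begin{equation}\label{orth}
\int_{B_r}|\D u|^2\,dx=\int_{B_r}|\D h_r|^2\,dx+\int_{B_r}|\D(u-h_r)|^2\,dx.
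\end{equation}
We begin with the inequality from which both density bounds follow.

\begin{Lem}\label{Comp}
For every $x_0\in U$, every $i$ and a.e.\ $r\in(0,r_0)$,
\begin{equation}\label{comp}
\alpha_i\int_{B_r}|\D(u-h_r)|^2\,dx+\mu(B_r)
\le(\alpha_i-\alpha_1)\,e_i(r)+m_i'(r)+\Lambda m_i(r).
\end{equation}
\end{Lem}

\begin{proof}
Let $\G(i)=\E(i)\cup B_r$ and $\G(k)=\E(k)\setminus B_r$ for $k\ne i$. Let
$v=h_r$ in $B_r$ and $v=u$ elsewhere. No volume changes by more than $m_i(r)$,
and $\G$ has no perimeter in $B_r$. Applying (b) to $\Omega\setminus\E(i)$ and
to the chambers $\E(k)$ with $k\neq i$, we find for a.e.\ $r$ that
\[
P(\G(i);\dd B_r)=m_i'(r)=\sum_{k\ne i}P(\G(k);\dd B_r).
\]
The energies outside $\overline B_r$ cancel in \eqref{pen}, which therefore
gives
\[
\sum_{k=1}^N\alpha_k\int_{B_r\cap\E(k)}|\D u|^2\,dx+\mu(B_r)
\le\alpha_i\int_{B_r}|\D h_r|^2\,dx+m_i'(r)+\Lambda m_i(r).
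\]
The sum on the left is at least
$\alpha_i\int_{B_r}|\D u|^2\,dx-(\alpha_i-\alpha_1)e_i(r)$. Now use
\eqref{orth}.
\end{proof}

\begin{Thm}[Density upper bound]\label{Upper}
There is $C_1>0$ such that, for all $x_0\in U$ and $r\le r_0$,
\[
\int_{B_r}|\D u|^2\,dx+\mu(B_r)\le C_1r^{n-1}.
\]
\end{Thm}

\begin{proof}
Lemma \ref{Comp} with $i=1$ gives, for a.e.\ $r<r_0$,
\begin{equation}\label{cheap}
\alpha_1\int_{B_r}|\D(u-h_r)|^2\,dx+\mu(B_r)\le(n+\Lambda)\,\omega_nr^{n-1}.
\end{equation}
Since $r\mapsto\mu(B_r)$ is left continuous, this bounds $\mu(B_r)$ for all
$r\le r_0$. By subharmonicity, \eqref{orth} and \eqref{cheap},
\begin{align*}
\norm{\D u}_{L^2(B_{r/2})}
&\le\norm{\D h_r}_{L^2(B_{r/2})}+\norm{\D(u-h_r)}_{L^2(B_r)}\\
&\le2^{-\frac n2}\norm{\D u}_{L^2(B_r)}+Cr^{\frac{n-1}2}.
\end{align*}
Thus $\varphi(r)=r^{\frac{1-n}2}\norm{\D u}_{L^2(B_r)}$ satisfies
$\varphi(r/2)\le\varphi(r)/\sqrt2+C'$ for a.e.\ $r$, and by continuity for all
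$r\le r_0$. On $[r_0/2,r_0]$ we have
$\varphi\le C'':=(r_0/2)^{\frac{1-n}2}\norm{\D u}_{L^2(\Omega)}$. By induction,
$\varphi\le\max\{4C',C''\}$ on $(0,r_0]$.
\end{proof}

We now use Lemma \ref{Comp} for an arbitrary chamber. Fix $\theta\in(0,1)$ so
close to $1$ that
\begin{equation}\label{theta}
\alpha_i-\alpha_1\le\theta^2\alpha_i\qquad\text{for all }i,
\end{equation}
which is possible because $\alpha_1>0$. Set
\[
\tau=\theta^{1/n},\qquad
Y_i(r)=\theta\alpha_i\,e_i(r)+m_i(r)^{\frac{n-1}n}.
\]
As long as $\E(i)$ nearly fills the ball, $Y_i$ decays like a volume.

\begin{Prop}\label{Decay}
There is $\e\in(0,\omega_n/2)$ such that, for all $x_0\in U$, $r\le r_0$ and
$i$,
\[
m_i(r)\le\e r^n\quad\Longrightarrow\quad Y_i(\tau r)\le\tau^nY_i(r).
\]
\end{Prop}

\begin{proof}
Since $\int_0^rm_i'=m_i(r)$, the radii $s\in(\frac{1+\tau}2r,r)$ with
\begin{equation}\label{slice}
m_i'(s)\le\frac{2}{1-\tau}\,\frac{m_i(r)}r
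\end{equation}
form a set of positive measure. Choose one of them at which \eqref{comp} holds
and at which, by (b), $P(B_s\setminus\E(i);\Omega)=P(\E(i);B_s)+m_i'(s)$. The
isoperimetric inequality gives
\begin{equation}\label{vol}
m_i(\tau r)^{\frac{n-1}n}\le m_i(s)^{\frac{n-1}n}\le\mu(B_s)+m_i'(s).
\end{equation}
Every ball of radius $\frac{1-\tau}2r$ with center in $B_{\tau r}$ lies in
$B_s$. So subharmonicity, \eqref{orth} and Theorem \ref{Upper} yield
\[
\sup_{B_{\tau r}}|\D h_s|^2\le\frac C{r^n}\int_{B_s}|\D u|^2\,dx\le\frac Cr.
\]
By convexity,
$\theta|\D u|^2\le|\D(u-h_s)|^2+\frac\theta{1-\theta}|\D h_s|^2$. Integrating
this over $B_{\tau r}\setminus\E(i)$, we get
\begin{equation}\label{bulk}
\theta\alpha_i\,e_i(\tau r)
\le\alpha_i\int_{B_s}|\D(u-h_s)|^2\,dx+C\,\frac{m_i(r)}r.
\end{equation}
Add \eqref{vol} and \eqref{bulk}, and apply \eqref{comp} at the radius $s$. In
view of \eqref{theta}, \eqref{slice} and $s<r<1$, we obtain
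\[
Y_i(\tau r)\le\theta^2\alpha_i\,e_i(r)+C_2\frac{m_i(r)}r
\le\theta^2\alpha_i\,e_i(r)+C_2\,\e^{\frac1n}\,m_i(r)^{\frac{n-1}n},
\]
with $C_2$ independent of $\e$. If $C_2\e^{1/n}\le\theta$, the right-hand side
is at most $\theta Y_i(r)=\tau^nY_i(r)$.
\end{proof}

At a point of the reduced boundary this decay has to stop at some radius, and
there $Y_i$ has the size of a surface. Such a radius cannot be much smaller than
the initial one.

\begin{Thm}[Density lower bound]\label{Lower}
There are $c_1,c_2>0$ such that, for all $x_0\in\Gamma\cap U$ and $r\le r_0$,
\[
\min_i|B_r\setminus\E(i)|\ge c_1r^n\qquad\text{and}\qquad
\mu(B_r)\ge c_2r^{n-1}.
\]
In addition, $\Hn(U\cap\Gamma\setminus\Gamma^*)=0$.
\end{Thm}

\begin{proof}
Let first $x_0\in\Gamma^*\cap U$, and fix $i$. Some chamber has density $1/2$ at
$x_0$, and $\Omega\setminus\E(i)$ contains either that chamber or its complement
in $\Omega$. Hence $\liminf_{\rho\to0}\rho^{-n}m_i(\rho)\ge\omega_n/2>\e$. Let
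$\rho$ be the first of the radii $r,\tau r,\tau^2r,\dots$ for which
$m_i(\rho)>\e\rho^n$. Proposition \ref{Decay} applies at all the earlier radii,
and $Y_i(r)\le C_3r^{n-1}$ by Theorem \ref{Upper}. Therefore
\[
\e^{\frac{n-1}n}\rho^{n-1}\le Y_i(\rho)
\le\Big(\frac\rho r\Big)^nY_i(r)\le C_3\frac{\rho^n}r.
\]
It follows that $\rho\ge\e^{\frac{n-1}n}r/C_3$, and so
\[
|B_r\setminus\E(i)|\ge m_i(\rho)>\e\rho^n\ge(\e/C_3)^nr^n=:c_1r^n.
\]
The left-hand side is continuous in $x_0$, and $\Gamma^*\cap U$ is dense in
$\Gamma\cap U$. This proves the first estimate.

For the second, choose $i$ with $|\E(i)\cap B_r|\ge\omega_nr^n/N$. By the
relative isoperimetric inequality,
\[
\min\{\omega_n/N,c_1\}^{\frac{n-1}n}\,r^{n-1}
\le C(n)P(\E(i);B_r)\le2C(n)\mu(B_r).
\]
Finally, $\mu(\Gamma\setminus\Gamma^*)=0$ by (a), so the last assertion follows
from (d) with $t=c_2$.
\end{proof}

\subsection{Conclusion}\label{Concl}

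\begin{proof}[Proof of Theorem \ref{Main}]
By Theorem \ref{Pen}, $(\E,u)$ is a $(\Lambda,r_0)$-minimizer in $U$. Let
$x_0\in\Gamma$ and $B_r=B_r(x_0)\subset U$. If $r\le r_0$, Theorems \ref{Upper}
and \ref{Lower} give \eqref{ahl}. Otherwise
$r_0<r\le\operatorname{diam}\Omega$, and \eqref{ahl} follows from
\[
c_2\Big(\frac{r_0}{\operatorname{diam}\Omega}\Big)^{n-1}r^{n-1}
\le\mu(B_{r_0})\le\mu(B_r)\le\frac{\mu(\Omega)}{r_0^{n-1}}\,r^{n-1}.
\]
Exhausting $\Omega$ by countably many open sets compactly contained in it, we
get $\Hn(\Gamma\setminus\Gamma^*)=0$ from Theorems \ref{Pen} and \ref{Lower}.
Then (a) gives
\[
\Hn(\Gamma\cap B_r)\le\sum_{k=1}^NP(\E(k);B_r)\le N\,\Hn(\Gamma\cap B_r),
\]
so \eqref{ahlH} holds once $C_A$ is multiplied by $N$.
\end{proof}

Like the result of \cite{ELP}, the lower bound concerns all the interfaces taken
together. Lemma \ref{Comp} compares the minimizer with a single homogeneous
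phase, and we make no claim about the question, raised in \cite{ELP}, of a lower
bound for the boundary of each chamber separately.

\end{document}
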